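# Multilevel L-Katyusha with Difference Sampling: Every Smooth Loss at the Price of Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a faster algorithm for regularized empirical risk minimization with $n$ examples, $d\le n$ features and condition number $\kappa$. Accelerated variance-reduced methods solve this problem in time $\tilde{\mathcal O}(nd+d\sqrt{n\kappa})$. We reduce the time to $\tilde{\mathcal O}(nd+d\sqrt{d\kappa})$ for *every smooth convex loss* and *every convex regularizer* with a cheap proximal operator. This bound was known for least squares and for losses whose curvature is nearly constant. We first show that $\tilde{\mathcal O}(n+\sqrt{d\kappa})$ component gradients suffice for any convex finite sum in $\mathbb R^d$, provided components can be sampled in proportion to the change in their gradients. We then show that, for linear models, such samples can be drawn in time $\tilde{\mathcal O}(d)$ each, without scanning the data.

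## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^d}\ P(x):=\frac1n\sum_{i=1}^n f_i(x)+\psi(x), \tag{1}$$

where each $f_i$ is convex and $L_i$-smooth, $\psi$ is proper, closed and convex, and a minimizer $x^*$ exists. We take $n\ge\max\{d,2\}$ and write $\bar L=\frac1n\sum_iL_i$. If $P$ is $\mu$-strongly convex, we set $\kappa=\max\{2,\bar L/\mu\}$. The symbol $\tilde{\mathcal O}$ hides fixed powers of $\log(n\kappa)$.

In a *linear model*, $f_i(x)=\phi_i(a_i^\top x)$, where $\phi_i:\mathbb R\to\mathbb R$ is convex and $1/\gamma$-smooth, and $L_i=\|a_i\|^2/\gamma$. Logistic regression with an elastic net is an example.

**Variance reduction.** Katyusha [4] and its loopless version L-Katyusha [14] use $\mathcal O((n+\sqrt{n\kappa})\log\frac1\epsilon)$ component gradients. The matching lower bound [20] is proved in dimension much larger than $n$. Coordinate methods for linear models have the same worst-case running time. They admit refinements for unequal row norms, sparsity and numerical sparsity [2, 5, 10].

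**Importance sampling.** Qian, Qu and Richtárik [18] analyzed L-Katyusha under an arbitrary fixed sampling. Their rate depends on the sampling through one variance parameter $\mathcal L_2$, and their importance sampling replaces $\max_iL_i$ by $\bar L$. Probabilities that follow the iterates have also been studied as a way to lower the variance [21, 22]. The worst-case factor $\sqrt n$ remains in these analyses. We ask whether a better sampling can remove it.

**Linear models.** For least squares it can. Agarwal et al. [1], the closest earlier work, use leverage scores to replace $\sqrt{n\kappa}$ by $\sqrt{d\kappa}$; see also [12]. Their extension to other losses assumes $1/M\le\phi_i''\le M$ and loses a polynomial in $M$. This excludes the logistic, Huber and squared hinge losses.

Other approaches give different kinds of bounds. Sparsification [13] needs growth conditions on the losses. Ball acceleration [8] needs a stable Hessian and depends on the distance to the solution. Interior point methods avoid polynomial dependence on $\kappa$ but pay more in $d$: they take time $\tilde{\mathcal O}(nd+d^{2.5})$ for linear programs [7] and $\tilde{\mathcal O}(nd+d^6\sqrt n)$ for general risk minimization [17].

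## 2 Contributions

We describe the sampling first and then summarize the rates.

### 2.1 Sampling

**Definition 2.1 (Difference sampling).** Let $v_1,\dots,v_n\in\mathbb R^d$ and $\beta>0$. A *difference sampling with threshold $\beta$* is a random set $S\subseteq[n]$ that contains each $i$ independently with probability

$$q_i\ge\min\{1,\|v_i\|/\beta\}.$$

It is *exact* if equality holds for all $i$.

The $v_i$ will be differences of component gradients at two points, as in "sampling from the difference" [9]. The estimator $\sum_{i\in S}v_i/q_i$ has variance at most $\beta^2\,\mathbb E|S|$, which need not improve on uniform sampling. The gain comes from the shape of the error.

**Lemma 2.2.** Let $S$ be a difference sampling with threshold $\beta$, and let $\eta\in(0,1]$. The error $e=\sum_{i\in S}v_i/q_i-\sum_iv_i$ can be written as $e'+e''$, where $\mathbb Ee'=\mathbb Ee''=0$,

$$|\langle e',x\rangle|\le\eta\sum_i|\langle v_i,x\rangle|\quad\text{for all }x\in\mathbb R^d,\qquad\text{and}\qquad \mathbb E\|e''\|^2\le31\,\eta^{-2}\beta^2d\log(2n).$$

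Our method absorbs $e'$ in the curvature of the objective. Only $e''$ acts as noise, and its size is governed by $d$ in place of $\mathbb E|S|$. The decomposition is used only in the analysis.

### 2.2 Complexity rates

**General finite sums.** With exact difference sampling, $\tilde{\mathcal O}((n+\sqrt{d\kappa})\log\frac1\epsilon)$ component gradients suffice (Theorem 3.3).

**Linear models.** Our main result, Theorem 3.4, assumes no sampling oracle and counts all arithmetic. It improves on L-Katyusha by a factor of up to $\sqrt{n/d}$. The range in which dense problems are solved in nearly linear time grows from $\kappa\le n$ to $\kappa\le n^2/d$.

| Method | Loss | Regularizer | Time, up to logarithms |
|---|---|---|---|
| Katyusha, L-Katyusha [4, 18] | smooth convex | general | $nd+d\sqrt{n\kappa}$ |
| Primal coordinate descent [5] | smooth convex | ridge | $nd+n\sqrt{d\kappa}$ |
| Leverage scores [1] | squared | ridge | $nd+d\sqrt{d\kappa}$ |
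| **Theorem 3.4** | **smooth convex** | **general** | $nd+d\sqrt{d\kappa}$ |

*Table 1: Running times for dense linear models.*

**Scope.** Each sample costs $\tilde{\mathcal O}(d)$ even when the data are sparse. With $s$ nonzeros per row, our $\kappa$-dependent term beats $s\sqrt{n\kappa}$ only if $s\gg d\sqrt{d/n}$. The logarithmic factors are large, and we claim neither practical speed nor a matching lower bound.

## 3 Strongly Convex Case

We divide $P$ by $\mu$ and write its smooth part as $F=\sum_iF_i$, where $F_i=f_i/(n\mu)$. The smoothness constants of the $F_i$ then sum to at most $\kappa$. Let

$$D(x,w)=F(x)-F(w)-\langle\nabla F(w),x-w\rangle,$$

and define $D_i$ in the same way from $F_i$.

### 3.1 Multilevel loopless Katyusha (ML-Katyusha)

**Assumption 3.1.** The $F_i$ are convex, their smoothness constants sum to at most $\kappa$, and $\psi$ is $1$-strongly convex. There are a point $u$, a subgradient $\zeta\in\partial\psi(u)$ and a function $Q(x)=F(x)+\langle\zeta,x\rangle+\mathrm{const}$ such that $Q\ge0$ and $Q(u)\le\delta$.

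The minimizer of $F+\psi$ is such a point for every $\delta>0$. The slack $\delta$ will let us perturb the losses. The algorithm does not use $u$ or $\zeta$.

Let $J$ be the least positive integer with $4^J\ge4(J+3)\kappa$, so that $J\ge3$. For $0\le l\le J$ set

$$p_l=2^{-l},\qquad\theta=2^{-J},\qquad\Lambda=25000(J+1)^5d\log(2n),\qquad\beta_l^2=\frac{p_l\delta}{\theta\Lambda}.$$

> **Algorithm 1: ML-Katyusha**
>
> **Input:** $x^0$, accuracy $\delta>0$, integer $H\ge1$. Put $K=H/\theta$.
>
> **Initialize:** $y^0=z^0=x^0$; $w_l=c_l=x^0$ for all $l$; $h_l=0$ for $l<J$; $h_J=\nabla F(x^0)$.
>
> **For** $k=0,\dots,K-1$:
>
> 1. $x^k=\theta z^k+(1-\theta)y^k$.
> 2. Independently of the past, draw $\ell=\ell_k\in\{0,\dots,J\}$ with $\mathbb P[\ell\ge l]=p_l$.
> 3. Set $w_l=x^k$ and $c_l=z^k$ for $l\le\ell$. Set $h_l=0$ for $l<\ell$.
> 4. If $\ell=J$, set $h_J=\nabla F(x^k)$. Otherwise draw a difference sampling $S$ with threshold $\beta_\ell$ for $v_i=\nabla F_i(x^k)-\nabla F_i(w_{\ell+1})$, and set $h_\ell=\sum_{i\in S}v_i/q_i$.
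> 5. $g^k=\sum_{l=0}^J(J+1-l)h_l$.
> 6. $z^{k+1}=\arg\min_z\big\{\theta\langle g^k,z\rangle+\theta\psi(z)+\frac12\sum_{l=0}^Jp_l\|z-c_l\|^2\big\}$.
> 7. $y^{k+1}=x^k+\theta(z^{k+1}-z^k)$.
>
> **Output:** $\bar x$, chosen uniformly from $x^0,\dots,x^{K-1}$.

The probabilities $q_i$ may depend on the past. Step 6 is one proximal step. We measure progress by the Lyapunov function

$$\Psi(x)=Q(x)+D(u,x)+\|x-u\|^2.$$

**Theorem 3.2.** Under Assumption 3.1,

$$\mathbb E\Psi(\bar x)\le\frac{3J}H\Psi(x^0)+4\delta,\qquad\mathbb E\sum_{k:\,\ell_k<J}D(x^k,w_{\ell_k+1})\le8J\Psi(x^0)+16H\delta,$$

where $w_{\ell_k+1}$ is the reference point used in iteration $k$.

The second inequality controls the number of samples.

**Remark 1.** Algorithm 1 departs from L-Katyusha in three ways.

1. It keeps nested reference points, as in [23].
2. Up to sampling error, $g^k=\nabla F(x^k)+\sum_l(\nabla F(x^k)-\nabla F(w_l))$. This is gradient extrapolation [15] at every time scale. It produces the terms $D(\cdot,w_l)$ that absorb $e'$.
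3. The proximal center is pulled toward old iterates, as in [3], again at every scale. This absorbs $e''$.

### 3.2 Total complexity

In both theorems below, $P$ is $\mu$-strongly convex, $x^0\in\operatorname{dom}\psi$ and $\epsilon\in(0,\frac12]$. An *$\epsilon$-solution* is a random point $x$ with

$$\mathbb E[P(x)-P(x^*)]\le\epsilon\,(P(x^0)-P(x^*)).$$

A call to $\psi$ returns a value or a proximal point.

**Theorem 3.3.** Suppose a routine is available that, given $x,w,\beta$, draws the exact difference sampling for the vectors $\nabla f_i(x)-\nabla f_i(w)$. Then an $\epsilon$-solution of (1) can be found with

$$\tilde{\mathcal O}\Big(\big(n+\sqrt{d\kappa}\big)\log\tfrac1\epsilon\Big)$$

component values and gradients, and $\tilde{\mathcal O}(\sqrt\kappa\log\frac1\epsilon)$ calls to the routine and to $\psi$.

For running times we use exact real arithmetic. Rounding, elementary functions, standard random draws, and evaluations of $\phi_i$ and $\phi_i'$ have unit cost.

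**Theorem 3.4 (Main result).** For every linear model, an $\epsilon$-solution of (1) can be computed with

$$\tilde{\mathcal O}\Big(\big(nd+d\sqrt{d\kappa}\big)\log\tfrac1\epsilon\Big)$$

operations and $\tilde{\mathcal O}(\sqrt\kappa\log\frac1\epsilon)$ calls to $\psi$.

## 4 Non-Strongly Convex Case

The usual regularization and smoothing reductions preserve the improvement.

**Corollary 4.1.** Let $f_i(x)=\phi_i(a_i^\top x)$, $x^0\in\operatorname{dom}\psi$ and $\|x^0-x^*\|\le R$, and let calls to $\psi$ cost $\mathcal O(d)$. A point with $\mathbb E[P(x)-P(x^*)]\le\epsilon$ can be found in the following time, up to logarithms that also involve $(P(x^0)-P(x^*))/\epsilon$:

1. $nd+d\sqrt{d\bar LR^2/\epsilon}$, if the losses are convex and smooth.
2. $nd+d^{3/2}GR/\epsilon$, if the losses are convex and $G$-Lipschitz with unit-cost proximal operators, and $\frac1n\sum_i\|a_i\|^2\le1$.

The second case covers support vector machines and quantile regression. The corresponding bound for accelerated variance reduction is $nd+d\sqrt n\,GR/\epsilon$ [2, 4].

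## 5 Estimation of Sampling Probabilities

We now consider linear models. After rescaling, $F_i(x)=\phi_i(a_i^\top x)$ with $\phi_i''\le1$ and $\sum_i\|a_i\|^2\le\kappa$. Appendix E shows that we may also assume $\phi_i''\ge1/\kappa$. All bounds on second derivatives are meant almost everywhere.

Computing every $\|v_i\|$ would take a full pass. A linear sketch can find the rows whose margins $a_i^\top x$ move a lot. However, a loss may be flat on one side of a margin and curved on the other, so a large move says little about $v_i$. We remove this asymmetry by perturbing the losses slightly.

Let $m$ be the least integer with $4^{m-1}>2\kappa$.

**Lemma 5.1.** Let $1/\kappa\le\phi''\le1$ and $\nu>0$. There are a convex, $12$-smooth function $\tilde\phi$ and a function $b:\mathbb R\to[\sqrt\nu/2,\infty)$ such that $0\le\tilde\phi-\phi\le34m\nu$ and, for every $t$,

$$\frac{\nu}{256\,m\,b(t)^2}\le\tilde\phi''\le\frac{3\nu}{b(t)^2}\qquad\text{on }[t-b(t),\,t+b(t)]. \tag{2}$$

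Both $\tilde\phi'(t)$ and $b(t)$ can be computed with $\mathcal O(m)$ operations and values of $\phi$.

We run Algorithm 1 on the losses $\tilde\phi_i$, with $12\kappa$ in place of $\kappa$. Each level $l$ stores a *reference margin* $t_{l,i}$ for every row. Initially, and whenever $\ell=J$, all reference margins are set to the current margins.

In an iteration with $\ell<J$, define

$$r_i=\frac{a_i^\top(x^k-w_{\ell+1})}{b_i(t_{\ell+1,i})},\qquad\lambda_i=4J^2r_i^2+\frac{\nu\|a_i\|^2}{\beta_\ell^2},\qquad q_i=\begin{cases}1,&\lambda_i\ge1,\\1-\exp(-\lambda_i),&\lambda_i<1.\end{cases} \tag{3}$$

After $S$ is drawn, each level $l\le\ell$ takes $t_{l,i}=a_i^\top x^k$ for $i\in S$ and $t_{l,i}=t_{\ell+1,i}$ for $i\notin S$.

**Lemma 5.2.** Rule (3) gives a difference sampling with threshold $\beta_\ell$ for the perturbed losses. With $D$ their Bregman divergence,

$$\sum_i\min\{1,\lambda_i\}\le\frac{2048J^2m}{\nu}D(x^k,w_{\ell+1})+\frac{\nu\kappa}{\beta_\ell^2}. \tag{4}$$

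**Lemma 5.3.** Consider runs of Algorithm 1 under rule (3), with $\mathrm{poly}(n\kappa)$ iterations in total. They have an implementation that can be coupled to follow them exactly until a failure event of probability at most $1/10$. Before failure, and apart from calls to $\psi$:

- an initialization, or an iteration with $\ell=J$, costs $\tilde{\mathcal O}(nd)$;
- any other iteration has expected cost $\tilde{\mathcal O}(d)\big(1+\sum_i\min\{1,\lambda_i\}\big)$.

Sketching a matrix with lazily updated row weights is an idea from interior point methods [6, 7]. Property (2) plays the role that self-concordance plays there.

## References

[1] N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, A. Sidford. Leverage score sampling for faster accelerated regression and ERM. ALT, 2020.

[2] A. Alacaoglu, V. Cevher, S. J. Wright. On the complexity of a practical primal-dual coordinate method. arXiv:2201.07684.

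[3] A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.

[4] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. JMLR, 2018.

[5] Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016.

[6] J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. STOC, 2020.

[7] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. STOC, 2021.

[8] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.

[9] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. NeurIPS, 2019.

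[10] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Coordinate methods for matrix games. arXiv:2009.08447.

[11] M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.

[12] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.

[13] A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying generalized linear models. STOC, 2024.

[14] D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT, 2020.

[15] G. Lan, Y. Zhou. Random gradient extrapolation for distributed and stochastic optimization. SIAM J. Optim., 2018.

[16] D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Math., 1978.

[17] Y. P. Liu, R. Peng, C. Tang, A. Weng, J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. Preprint, 2025.

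[18] X. Qian, Z. Qu, P. Richtárik. L-SVRG and L-Katyusha with arbitrary sampling. arXiv:1906.01481.

[19] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. Proc. Amer. Math. Soc., 1990.

[20] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[21] B. Zhao, B. Lyu, M. Kolar. L-SVRG and L-Katyusha with adaptive sampling. TMLR, 2023.

[22] P. Zhao, T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. ICML, 2015.

[23] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

# Appendix

## A Proof of Lemma 2.2

The proof uses the change of density from $\ell_1$ subspace embeddings [11, 19].

Indices with $v_i=0$ or $q_i=1$ contribute nothing to $e$, so we discard them and work in the span of the remaining vectors. These satisfy $\|v_i\|\le\beta q_i$.

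Lewis's theorem [16] (see also [11]) gives weights $\tau_i>0$ such that

$$M=\sum_i\frac{v_iv_i^\top}{\tau_i}\qquad\text{satisfies}\qquad v_i^\top M^{-1}v_i=\tau_i^2\quad\text{for all }i.$$

Taking a trace gives $\sum_i\tau_i\le d$.

Put $\rho=30\eta^{-2}\log(2n)$ and $I=\{i:q_i\ge\rho\tau_i\}$. Split $e=\sum_i(\mathbf 1_{i\in S}/q_i-1)v_i$ into the independent sums $e_I$ and $e_{I^c}$. Then

$$\mathbb E\|e_{I^c}\|^2\le\sum_{i\notin I}\frac{\|v_i\|^2}{q_i}\le\beta^2\sum_{i\notin I}q_i\le\beta^2\rho d.$$

We have $e_I=\sum_j\alpha_jv_j$ with $\alpha_j=v_j^\top M^{-1}e_I/\tau_j$. Each $\alpha_j$ is a sum over $i\in I$ of independent centered terms. By Cauchy–Schwarz, each term is at most $\tau_i/q_i\le1/\rho$ in absolute value. The total variance is at most

$$\sum_{i\in I}\frac{(v_j^\top M^{-1}v_i)^2}{\tau_j^2\,\rho\tau_i}\le\frac{v_j^\top M^{-1}v_j}{\rho\tau_j^2}=\frac1\rho.$$

Bernstein's inequality gives $\mathbb P[|\alpha_j|>\eta/2]\le2\exp(-\rho\eta^2/10)$. Hence the event $\mathcal G=\{\max_j|\alpha_j|\le\eta/2\}$ fails with probability at most $n^{-2}$.

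Define $e'=e_I\mathbf 1_{\mathcal G}-\mathbb E[e_I\mathbf 1_{\mathcal G}]$. It is a combination of the $v_j$ with coefficients in $[-\eta,\eta]$, which proves the first bound.

The remainder is $e''=e_{I^c}+(e_I\mathbf 1_{\mathcal G^c}-\mathbb E[e_I\mathbf 1_{\mathcal G^c}])$, a sum of two independent centered vectors. Since $\|e_I\|\le n\beta$, we get $\mathbb E\|e''\|^2\le\beta^2(\rho d+1)$, which proves the second bound. ∎

## B Strongly Convex Case: Proof of Theorem 3.2

A superscript $k$ on a stored quantity denotes its value after step 4 of iteration $k$, and the superscript $-1$ denotes its initial value. Sums over $k$ run from $0$ to $K-1$. A run has finitely many outcomes, so all expectations are finite.

For $l<J$, let

$$e_l^k=(J+1-l)\big(h_l^k-\nabla F(w_l^k)+\nabla F(w_{l+1}^k)\big).$$

Since $w_0^k=x^k$, summation by parts gives

$$g^k=\bar g^k+\sum_{l<J}e_l^k,\qquad\bar g^k=\nabla F(x^k)+\sum_{l=0}^J\big(\nabla F(x^k)-\nabla F(w_l^k)\big).$$

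For random vectors $a^k$, and for numbers $X^k$ with $X^{-1}=0$, define

$$\mathcal I[a]=\theta\sum_k\mathbb E\langle a^k,z^{k+1}-u\rangle,\qquad\Sigma_l[X]=\sum_k\big(X^k-(1-p_l)X^{k-1}\big)=X^{K-1}+p_l\sum_{k<K-1}X^k.$$

If $X\ge0$, then $p_l\sum_kX^k\le\Sigma_l[X]$, and $\Sigma_l[X]\le2\Sigma_{l+1}[X]$ for $l<J$. Set

$$A_l=\Sigma_l\big[\mathbb ED(y^{k+1},w_l^k)\big],\qquad Z_l=p_l\sum_k\mathbb E\|z^{k+1}-c_l^k\|^2,\qquad C_l=\sum_k\mathbb E\big[\mathbf 1_{\ell_k=l}D(x^k,w_{l+1}^k)\big],$$

and put $A=\sum_{l\le J}A_l$ and $C=\sum_{l<J}C_l$. Because $c_0^k=z^k$, we have $\sum_k\mathbb E\|y^{k+1}-x^k\|^2=\theta^2Z_0$.

We need two elementary facts. First, a nonnegative $\kappa$-smooth function $\Phi$ satisfies $\|\nabla\Phi\|^2\le2\kappa\Phi$, and hence

$$\Phi(x)\le2\Phi(y)+\kappa\|x-y\|^2. \tag{5}$$

Second, suppose $X^k\ge0$, $Y^{-1}=X^0$ and $Y^k=pX^k+(1-p)Y^{k-1}$. Then

$$p\sum_k(Y^k-X^k)=(1-p)\sum_k(Y^{k-1}-Y^k)\le(1-p)X^0. \tag{6}$$

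### B.1 Lemmas

**Lemma B.1.**
$$\mathcal I[g+\zeta]+\theta\sum_k\mathbb E\|z^{k+1}-u\|^2+\frac12\sum_lZ_l\le\frac{J+1}2\|x^0-u\|^2.$$

*Proof.* Step 6 gives $\sum_lp_l(c_l^k-z^{k+1})-\theta g^k\in\theta\,\partial\psi(z^{k+1})$. By strong monotonicity of $\partial\psi$,

$$\theta\langle g^k+\zeta,z^{k+1}-u\rangle+\theta\|z^{k+1}-u\|^2\le\sum_l\frac{p_l}2\big(\|c_l^k-u\|^2-\|z^{k+1}-u\|^2-\|z^{k+1}-c_l^k\|^2\big).$$

Apply (6) with $X^k=\mathbb E\|z^k-u\|^2$ and $Y^k=\mathbb E\|c_l^k-u\|^2$. It yields $p_l\sum_k(Y^k-X^{k+1})\le X^0$. Summing over $l$ completes the proof. ∎

**Lemma B.2.**
$$\mathcal I[\bar g+\zeta]\ge\theta\sum_k\mathbb E\big[Q(y^{k+1})+D(u,x^k)\big]+A-Q(x^0)-2D(u,x^0)-H\delta-\frac{J+2}2\kappa\theta^2Z_0.$$

*Proof.* We have $\theta z^{k+1}=y^{k+1}-(1-\theta)y^k$. So for every $\Phi$ that differs from $F$ by an affine function,

$$\begin{aligned}\theta\langle\nabla\Phi(x^k),z^{k+1}-u\rangle={}&\big[\Phi(y^{k+1})-D(y^{k+1},x^k)\big]\\&-(1-\theta)\big[\Phi(y^k)-D(y^k,x^k)\big]-\theta\big[\Phi(u)-D(u,x^k)\big].\end{aligned}$$

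Also, $\sum_k\mathbb ED(y^{k+1},x^k)\le\kappa\theta^2Z_0/2$.

Taking $\Phi=Q$ and telescoping gives

$$\mathcal I[\nabla F(x)+\zeta]\ge\theta\sum_k\mathbb E\big[Q(y^{k+1})+D(u,x^k)\big]-Q(x^0)-H\delta-\frac{\kappa\theta^2}2Z_0.$$

Next take $\Phi=D(\cdot,w_l^k)$. The second bracket vanishes if $\ell_k\ge l$, and otherwise it is at most $D(y^k,w_l^{k-1})$. Its expectation is therefore at most $(1-p_l)\mathbb ED(y^k,w_l^{k-1})$. For the third bracket, use (6) with $X^k=\mathbb ED(u,x^k)$ and $Y^k=\mathbb ED(u,w_l^k)$. We obtain

$$\mathcal I[\nabla F(x)-\nabla F(w_l)]\ge A_l-\frac\theta{p_l}D(u,x^0)-\frac{\kappa\theta^2}2Z_0.$$

Add these bounds and use $\sum_l\theta/p_l\le2$. ∎

**Lemma B.3.** $C\le4A+2\kappa\theta^2Z_0$.

*Proof.* For $l<J$ we have $\mathbb P[\ell_k=l]=p_{l+1}\le1/2$. Moreover,

$$\mathbb ED(x^k,w_{l+1}^k)=(1-p_{l+1})\,\mathbb ED(x^k,w_{l+1}^{k-1}).$$

Together with (5), these give

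$$C_l\le2p_{l+1}\sum_k\mathbb ED(x^k,w_{l+1}^k)\le4A_{l+1}+2p_{l+1}\kappa\theta^2Z_0.$$

Sum over $l$. ∎

**Lemma B.4.**
$$\sum_{l<J}\mathcal I[e_l]\ge-\frac A2-\frac{\kappa\theta^2}2Z_0-\frac14\sum_lZ_l-H\delta.$$

*Proof.* Whenever $h_l$ is sampled, apply Lemma 2.2 conditionally on the past, with $\eta=1/(28(J+1))$. Multiply both parts by $J+1-l$, and keep them until $h_l$ is overwritten. This gives $e_l^k=e_l'^k+e_l''^k$. Both parts are zero initially and whenever step 3 resets $h_l$.

Write $v_i=\nabla F_i(w_l^k)-\nabla F_i(w_{l+1}^k)$. By the choice of $\beta_l$,

$$|\langle e_l'^k,x\rangle|\le\frac1{28}\sum_i|\langle v_i,x\rangle|,\qquad\mathbb E\|e_l''^k\|^2\le\frac{p_l\delta}{\theta J}.$$

The quantities stored at level $l$ survive an iteration with probability $1-p_l$, independently of the past. If they do not survive, the new errors have mean zero given the past. Put $\xi^k=\mathbb E\langle e_l'^k,y^{k+1}-w_l^k\rangle$. By induction on $k$,

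$$\mathbb E\langle e_l''^k,c_l^k-u\rangle=0,\qquad\mathbb E\langle e_l'^k,w_l^k-u\rangle=0,\qquad\mathbb E\langle e_l'^k,y^k-w_l^k\rangle=(1-p_l)\xi^{k-1}. \tag{7}$$

*The part $e''$.* The first identity in (7) and Young's inequality give

$$\mathcal I[e_l'']=\theta\sum_k\mathbb E\langle e_l''^k,z^{k+1}-c_l^k\rangle\ge-\frac{Z_l}4-\frac{\theta^2}{p_l}\sum_k\mathbb E\|e_l''^k\|^2\ge-\frac{Z_l}4-\frac{H\delta}J.$$

*The part $e'$.* Write

$$\theta(z^{k+1}-u)=(y^{k+1}-w_l^k)-(1-\theta)(y^k-w_l^k)+\theta(w_l^k-u).$$

The other two identities in (7), together with $\theta\le p_l$, give

$$\mathcal I[e_l']=\sum_k\big(\xi^k-(1-\theta)(1-p_l)\xi^{k-1}\big)\ge-2\Sigma_l[|\xi|].$$

For each component, the three-point identity reads

$$\langle v_i,y-w_l\rangle=D_i(y,w_{l+1})-D_i(y,w_l)-D_i(w_l,w_{l+1}).$$

Each $D_i$ is nonnegative because $F_i$ is convex. Taking absolute values and summing over $i$ yields

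$$|\xi^k|\le\tfrac1{28}\,\mathbb E\big[D(y^{k+1},w_{l+1}^k)+D(y^{k+1},w_l^k)+D(w_l^k,w_{l+1}^k)\big].$$

The last divergence is unchanged if $\ell_k<l$, becomes $D(x^k,w_{l+1}^k)$ if $\ell_k=l$, and becomes zero if $\ell_k>l$. Thus $\Sigma_l[\mathbb ED(w_l^k,w_{l+1}^k)]=C_l$, and

$$\mathcal I[e_l']\ge-\tfrac1{14}(2A_{l+1}+A_l+C_l).$$

By Lemma B.3, these bounds sum to at least $-A/2-\kappa\theta^2Z_0/7$. ∎

### B.2 Proof of Theorem 3.2

Combine Lemmas B.1, B.2 and B.4, and use $(J+3)\kappa\theta^2\le1/4$. The result is

$$\theta\sum_k\mathbb E\big[Q(y^{k+1})+D(u,x^k)+\|z^{k+1}-u\|^2\big]+\frac A2+\frac{Z_0}8\le B:=J\Psi(x^0)+2H\delta.$$

Lemma B.3 now gives $C\le8B$, which is the second claim.

For the first claim, (5) gives $Q(x^k)\le2Q(y^{k+1})+\kappa\theta^2\|z^{k+1}-z^k\|^2$. By convexity,

$$\|y^{k+1}-u\|^2\le(1-\theta)\|y^k-u\|^2+\theta\|z^{k+1}-u\|^2.$$

Summing this shows that

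$$\theta\sum_k\|y^k-u\|^2\le\|x^0-u\|^2+\theta\sum_k\|z^{k+1}-u\|^2.$$

The same bound holds with $z^k$ in place of $y^k$, and hence with their convex combination $x^k$. Therefore

$$H\,\mathbb E\Psi(\bar x)=\theta\sum_k\mathbb E\Psi(x^k)\le2B+\|x^0-u\|^2\le3J\Psi(x^0)+4H\delta.\qquad∎$$

## C Estimation of Sampling Probabilities

### C.1 Proof of Lemma 5.1

Replacing $\phi(t)$ by $\phi(\sqrt\nu\,t)/\nu$, we may assume $\nu=1$. We move the mass of $\phi''$ through successively coarser grids. At each scale, the mass above a cap is left behind and spread over an interval.

**Masses.** For $0\le j\le m$ and $s\in2^j\mathbb Z$, let

$$M_j(s)=\frac{\phi(s+2^j)-2\phi(s)+\phi(s-2^j)}{2^j}\in[2^j/\kappa,\,2^j].$$

For a function $N$ on $2^{j-1}\mathbb Z$ and a point $s\in2^j\mathbb Z$, put

$$\mathcal RN(s)=N(s)+\tfrac12N(s-2^{j-1})+\tfrac12N(s+2^{j-1}).$$

We call these three points the children of $s$. Direct calculation gives $M_j=\mathcal RM_{j-1}$.

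Define caps $\omega_j=2^{-j}(2-j/m)$ for $j<m$, and $\omega_m=0$. Set $N_j=\min\{M_j,\omega_j\}$, and $V_j=\mathcal RN_{j-1}-N_j$ for $j\ge1$. Call $s$ *saturated* at scale $j$ if $M_j(s)>\omega_j$. There are two cases for a node at scale $j\ge1$.

- If it has no saturated child, then $V_j(s)=(M_j(s)-\omega_j)_+$.
- If it has a saturated child, then $M_j(s)\ge\mathcal RN_{j-1}(s)\ge\omega_{j-1}/2\ge\omega_j+2^{-j}/m$. So it is saturated, and $V_j(s)\ge2^{-j}/m$.

Thus $V_j$ vanishes at unsaturated nodes, and $0\le V_j\le2\omega_{j-1}\le8\cdot2^{-j}$. No node is saturated at scale $0$. By the choice of $m$, every node is saturated at scale $m-1$.

**Construction.** Let $X$ be a random variable with mean $s$ and $|X-s|\le r$. Its *bump* is the function

$$t\mapsto\tfrac12\big(\mathbb E|t-X|-|t-s|\big).$$

The bump takes values in $[0,r/2]$ and vanishes for $|t-s|\ge r$. Its distributional second derivative is the law of $X$ minus the unit mass at $s$.

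Start from the piecewise linear interpolant of $\phi$ on $\mathbb Z$. It exceeds $\phi$ by at most $1/8$, and its second derivative consists of the atoms $M_0=N_0$. For $j=1,\dots,m$, add:

1. at each odd multiple $s$ of $2^{j-1}$, the bump of the uniform law on $\{s\pm2^{j-1}\}$, multiplied by $N_{j-1}(s)$;
2. at each $s\in2^j\mathbb Z$, the bump of the uniform law on $I_j(s)=[s-2^{j+1},s+2^{j+1}]$, multiplied by $V_j(s)$.

Call the result $\tilde\phi$. At any point and any scale, the two additions total at most $1+4\cdot8$. Hence $0\le\tilde\phi-\phi\le34m$.

The first addition turns the atoms $N_{j-1}$ into $\mathcal RN_{j-1}$. The second spreads out $V_j$ and leaves the atoms $N_j$. Since $N_m=0$,

$$\tilde\phi''=\sum_{j=1}^m\ \sum_{s\in2^j\mathbb Z}2^{-j-2}\,V_j(s)\,\mathbf 1_{I_j(s)}. \tag{8}$$

**Curvature.** Let $W_j$ be the union of the intervals $I_j(s)$ over the saturated nodes at scale $j$. Then $W_0=\emptyset$ and $W_{m-1}=\mathbb R$.

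A parent's interval contains its scale-$j$ child's interval enlarged by $2^j$. By the second case above, for $j<m$,

$$W_j+[-2^j,2^j]\subseteq W_{j+1},\qquad\tilde\phi''\ge\frac{4^{-j}}{16m}\ \text{ on }W_j+[-2^j,2^j]. \tag{9}$$

Given $t$, let $j\ge1$ be the least index with $t\in W_j$, and put $b(t)=2^{j-2}\ge1/2$. The lower bound in (2) follows from (9).

By (9) and the minimality of $j$, no point within $b(t)$ of $t$ lies in $W_i$ for any $i\le j-2$. Scale $i$ contributes at most $8\cdot4^{-i}$ to (8), and only on $W_i$. So on this interval

$$\tilde\phi''\le\sum_{i\ge j-1}8\cdot4^{-i}\le\frac3{b(t)^2}\le12.$$

Finally, only $\mathcal O(1)$ nodes per scale affect $\tilde\phi'(t)$ or $b(t)$. Each of their masses is computed from $\mathcal O(1)$ values of $\phi$. ∎

### C.2 Proof of Lemma 5.2

If $i\notin S$, then $\lambda_i<1$, so $|r_i|<1/(2J)$. Induction over the iterations therefore gives

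$$|a_i^\top w_l-t_{l,i}|\le\frac{J-l}{2J}\,b_i(t_{l,i})\qquad\text{for all }l\text{ and }i. \tag{10}$$

Write $b=b_i(t_{\ell+1,i})$, and suppose $\lambda_i<1$. By (10), both $a_i^\top w_{\ell+1}$ and $a_i^\top x^k$ lie within $b/2$ of $t_{\ell+1,i}$. Then (2) and $b\ge\sqrt\nu/2$ give

$$\|v_i\|\le\frac{3\nu}b|r_i|\,\|a_i\|\le6\sqrt\nu\,|r_i|\,\|a_i\|.$$

By the arithmetic–geometric mean inequality and $J\ge3$,

$$q_i\ge\frac{\lambda_i}2\ge\frac{2J\sqrt\nu\,|r_i|\,\|a_i\|}{\beta_\ell}\ge\frac{\|v_i\|}{\beta_\ell}.$$

This proves the first claim.

For every $i$, (10) shows that the lower bound in (2) holds within distance $b/2$ on both sides of $a_i^\top w_{\ell+1}$. Integrating twice gives

$$D_i(x^k,w_{\ell+1})\ge\frac\nu{512m}\min\{r_i^2,\tfrac14\}.$$

Since $\min\{1,4J^2r_i^2\}\le4J^2\min\{r_i^2,\frac14\}$, summing over $i$ proves (4). ∎

## D Efficient Implementation: Proof of Lemma 5.3

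**Data structure.** Place the rows at the leaves of a binary tree of height $h=\lceil\log_2n\rceil$, and identify each node with the set $B$ of rows below it. Draw independent vectors $\Gamma_i\sim\mathcal N(0,I_N/N)$, where $N=\Theta(h^2\log(n\kappa))$. In the tree for level $l$, node $B$ stores

$$\sum_{i\in B}\frac{\Gamma_ia_i^\top}{b_i(t_{l,i})}\qquad\text{and}\qquad\sum_{i\in B}\|a_i\|^2.$$

Building a tree costs $\tilde{\mathcal O}(nd)$.

When $\ell<J$, the new tree differs from that of level $\ell+1$ only along the paths to the leaves in $S$. We copy those paths, share all other nodes, and let the levels $l\le\ell$ point to the new root. This step, including the computation of $h_\ell$, costs $\tilde{\mathcal O}(d)(1+|S|)$. Note that $\mathbb E|S|\le\sum_i\min\{1,\lambda_i\}$.

**Estimates.** Let $\lambda(B)=\sum_{i\in B}\lambda_i$. Multiply the matrix stored at $B$ by $x^k-w_{\ell+1}$, and use the squared norm of the product in place of $\sum_{i\in B}r_i^2$. This gives an estimate $\hat\lambda(B)$ in time $\mathcal O(Nd)$. Call the iteration *accurate* if

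$$e^{-1/h}\lambda(B)\le\hat\lambda(B)\le e^{1/h}\lambda(B)\qquad\text{for every node }B.$$

For a node of height $j$, put $\bar\lambda(B)=e^{(2j+1)/h}\hat\lambda(B)$. In an accurate iteration,

$$\lambda(B)\le\bar\lambda(B)\le e^4\lambda(B),\qquad\bar\lambda(B_1)+\bar\lambda(B_2)\le\bar\lambda(B),$$

where $B_1$ and $B_2$ are the children of $B$.

**Drawing $S$.** Starting at the root, expand every node with $\bar\lambda(B)\ge1$. At each leaf reached, compute $\lambda_i$ exactly and include $i$ with probability $q_i$.

At each internal node $B$ where the expansion stops, create a Poisson number of tokens with mean $\bar\lambda(B)$. The tokens descend independently. From a node $B$, a token moves to a child $B'$ with probability $\bar\lambda(B')/\bar\lambda(B)$, and it is discarded with the remaining probability. At leaf $i$ it is accepted with probability $\lambda_i/\bar\lambda(\{i\})$, where $\lambda_i$ is computed exactly. Include $i$ if it accepts a token. If any of these probabilities is invalid, abort.

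Suppose the iteration is accurate. Every row below a stopped node has $\lambda_i<1$. By Poisson thinning, these rows accept independent Poisson numbers of tokens with means $\lambda_i$. So $S$ has exactly the law (3), whatever the values of the $\Gamma_i$.

At each depth, the number of expanded nodes is at most

$$\sum_B\min\{1,e^4\lambda(B)\}\le e^4\sum_i\min\{1,\lambda_i\}.$$

Each stopped node is the root or a child of an expanded node, and it creates fewer than one token in expectation. This proves the cost bound.

**Adaptivity.** Consider the ideal process that draws $S$ directly from (3), independently of the $\Gamma_i$. We have just shown that the implementation can be coupled to follow it until the first inaccurate iteration.

The query vectors and row weights of the ideal process are independent of the $\Gamma_i$. By the chi-squared tail bound, each of its estimates is inaccurate with probability at most $2\exp(-cN/h^2)$, for an absolute constant $c>0$. A union bound over $\mathcal O(n)$ nodes and $\mathrm{poly}(n\kappa)$ iterations completes the proof. ∎

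## E Proof of Theorems 3.3 and 3.4

### E.1 Reduction

Normalize $\mu=1$. For linear models, also rescale so that $\phi_i''\le1$ and $\sum_i\|a_i\|^2\le\kappa$.

Let $x_0$ be the current point and $\Delta=P(x_0)-P(x^*)$. Add $\frac12\|x-x_0\|^2$ to $\psi$. For linear models, also add $(t-a_i^\top x_0)^2/(2\kappa)$ to each $\phi_i(t)$. The new objective satisfies

$$P\le\hat P\le P+\|\cdot-x_0\|^2.$$

Evaluating at $x_0+(x^*-x_0)/4$ and using $\|x^*-x_0\|^2\le2\Delta$ gives $\min\hat P\le P(x_0)-\Delta/8$. So halving the gap of $\hat P$ lowers $P$ by at least $\Delta/16$.

It suffices to halve that gap with probability at least $1/2$, within the stated budget without its factor $\log\frac1\epsilon$. Indeed, keeping the better of the old and new points then multiplies the expected gap of $P$ by at most $31/32$, and we repeat $\mathcal O(\log\frac1\epsilon)$ times.

We now drop the hats, so $\psi$ is $1$-strongly convex. For linear models, we multiply each $a_i$ by $\sqrt2$, rescale the argument of $\phi_i$ accordingly, and double $\kappa$. This gives $1/\kappa\le\phi_i''\le1$.

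Let $u$ be the minimizer and $\zeta=-\nabla F(u)$. Let $\mathcal T$ be the proximal gradient map with stepsize $1/\kappa$. It fixes $u$ and is a contraction with factor $\kappa/(1+\kappa)$. Together with the standard proximal gradient inequality, this gives

$$\tfrac12\|x-\mathcal Tx\|\le\|x-u\|\le2\kappa\|x-\mathcal Tx\|,\qquad P(\mathcal Tx)-P(u)\le\tfrac\kappa2\|x-u\|^2. \tag{11}$$

Compute $\delta_0=32\kappa^3\|x_0-\mathcal Tx_0\|^2$. If it is zero, then $x_0=u$ and we are done. Otherwise,

$$8\kappa\|x_0-u\|^2\le\delta_0\le256\kappa^3\big(P(x_0)-P(u)\big). \tag{12}$$

### E.2 Stages

Set

$$T=n+\sqrt{d\kappa},\qquad\delta_s=2^{-s}\delta_0,\qquad\nu_s=\frac{\delta_s}{34mT},\qquad\chi=18000m^2,\qquad H=12J\chi.$$

Stage $s=0,1,\dots$ runs Algorithm 1 on a function $F^{(s)}$, starting from $x_s$ with accuracy $\delta_s$, and returns $x_{s+1}$.

- For Theorem 3.3, $F^{(s)}=F$ and the sampling is exact.
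- For Theorem 3.4, $F^{(s)}$ uses the losses of Lemma 5.1 with $\nu=\nu_s$, and the sampling is (3).

In both cases $0\le F^{(s)}-F\le\delta_s$. So Assumption 3.1 holds with

$$Q^{(s)}(x)=F^{(s)}(x)-F(u)+\langle\zeta,x-u\rangle.$$

Let $\Psi_s$ be the corresponding Lyapunov function. Smoothness and (12) give $\Psi_0(x_0)\le\delta_0+8\kappa\|x_0-u\|^2\le2\delta_0$.

**Lemma E.1.** $\Psi_{s+1}\le\chi\Psi_s+5\delta_s$ pointwise.

*Proof.* Only the case of perturbed losses needs an argument. Fix a row and a point $x$. Let $\varphi$ and $\varphi_+$ be its losses in stages $s$ and $s+1$. Put $\nu=\nu_s$, $t=a_i^\top x$ and $t^*=a_i^\top u$, and let $b=b(t)$ be the radius for $\varphi$.

We have $|\varphi_+-\varphi|\le34m\nu$. By convexity, $\varphi_+'(t)$ lies between the difference quotients of $\varphi_+$ on $[t-b,t]$ and $[t,t+b]$. The upper bound in (2) then gives

$$|\varphi_+'(t)-\varphi'(t)|\le\frac{68m\nu}b+\frac{3\nu}{2b}\le\frac{70m\nu}b.$$

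The lower bound in (2) gives, for the Bregman divergence of $\varphi$,

$$D_\varphi(t^*,t)\ge\frac\nu{256m}\Big(\frac{|t^*-t|}b-\frac12\Big).$$

Consequently,

$$D_{\varphi_+}(t^*,t)\le D_\varphi(t^*,t)+68m\nu+70m\nu\frac{|t^*-t|}b\le\chi D_\varphi(t^*,t)+103m\nu.$$

Sum over the rows, and use $Q^{(s+1)}\le Q^{(s)}+34mn\nu$ and $137mn\nu\le5\delta_s$. ∎

Let $\rho_s=\mathbb E\Psi_s(x_s)/\delta_s$. Theorem 3.2 and Lemma E.1 give

$$\rho_{s+1}\le2\Big(\chi\Big(\frac{\rho_s}{4\chi}+4\Big)+5\Big)=\frac{\rho_s}2+8\chi+10.$$

Hence $\rho_s\le16\chi+20$ for all $s$. By (11) and (12), after $s=\mathcal O(\log\kappa)$ stages,

$$\mathbb E[P(\mathcal Tx_s)-P(u)]\le\tfrac1{20}\big(P(x_0)-P(u)\big).$$

By Markov's inequality, the gap is halved with probability at least $9/10$.

### E.3 Cost

Each stage has $K=H2^J=\tilde{\mathcal O}(\sqrt\kappa)$ iterations. In expectation it computes $1+H=\tilde{\mathcal O}(1)$ full gradients.

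For exact sampling, smoothness and convexity of the components give $\sum_i\|v_i\|\le\sqrt{2\kappa D}$ by Cauchy–Schwarz, where $D=D(x^k,w_{\ell+1})$. Thus

$$\sum_iq_i\le\frac D{\nu_s}+\frac{\nu_s\kappa}{\beta_\ell^2}.$$

So for both theorems it is enough to sum the right side of (4) over a stage. We have

$$\mathbb E\sum_{k:\,\ell_k<J}\beta_{\ell_k}^{-2}=K\sum_{l<J}p_{l+1}\frac{\theta\Lambda}{p_l\delta_s}=\frac{HJ\Lambda}{2\delta_s}.$$

By the second inequality of Theorem 3.2, the expected sum is at most

$$2048J^2m\,(8J\rho_s+16H)\frac{\delta_s}{\nu_s}+\frac{HJ\Lambda\kappa}2\cdot\frac{\nu_s}{\delta_s}=\tilde{\mathcal O}\Big(T+\frac{d\kappa}T\Big)=\tilde{\mathcal O}(T).$$

This bounds the expected number of component gradients for Theorem 3.3. With Lemma 5.3, it bounds the expected time before failure for Theorem 3.4 by $\tilde{\mathcal O}(dT)$.

Return $x_0$ if the implementation aborts or exceeds ten times this expected-cost bound. The three bad events are insufficient progress, sketch failure and an exceeded budget. Their total probability is at most $3/10$, which meets the requirement of Section E.1. ∎

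## F Non-Strongly Convex Case: Proof of Corollary 4.1

Add $\frac{\epsilon}{2R^2}\|x-x^0\|^2$ to $\psi$. This raises the value at $x^*$ by at most $\epsilon/2$ and gives $\mu=\epsilon/R^2$.

In case 2, also replace each loss by its Moreau envelope with parameter $\gamma=\epsilon/G^2$. The envelope is $1/\gamma$-smooth, lies within $\epsilon/2$ of the loss, and is evaluated with one proximal step.

Then $\bar L/\mu$ equals $\bar LR^2/\epsilon$ in case 1 and is at most $G^2R^2/\epsilon^2$ in case 2. Apply Theorem 3.4, and rescale $\epsilon$ by a constant. ∎
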